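\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\tmix}{t_{\mathsf{mix}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[The mixing exponent for the Boolean spiked matrix model]{The exact mixing exponent of Glauber dynamics\\ for the Boolean spiked matrix posterior}
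\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the exponential rate of the worst-case mixing time of Glauber dynamics for the posterior of the Gaussian spiked Wigner model with a uniform $\pm1$ spike ($\mathbb Z_2$ synchronization), at every fixed signal-to-noise ratio $\lambda>1$. The rate is the replica symmetric free energy of the spiked model minus the Parisi free energy of the Sherrington--Kirkpatrick model at inverse temperature $\lambda$. Gheissari, Grant and Yu proved a formula of this type for a sufficiently strong spherical spike, where the dynamics mixes rapidly up to a sign. On the hypercube the bottleneck is a spin glass with full replica symmetry breaking. We show that it can be crossed at no additional exponential cost, using Lopatto's theorem on the support of the Parisi measure. We also show that no glassy trap is deeper than the two main wells.
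\end{abstract}

\maketitle

\section{Introduction}

In the spiked Wigner model with a Boolean signal, also called $\mathbb Z_2$ synchronization, one observes
\[
M=G+\frac{\lambda}{N}vv^T .
\]
Here $v$ is uniform on $\{\pm1\}^N$, and $G$ is an independent GOE matrix with variance $1/N$ off the diagonal and $2/N$ on it. Nontrivial estimation of $\pm v$ is possible exactly when $\lambda>1$ \cite{DAM}. The conditional law of $v$ given $M$ is
\[
\pi(x)=\frac{e^{H(x)}}{Z_N},\qquad H(x)=\frac\lambda2\,x^TMx,\qquad x\in\{\pm1\}^N .
\]
The standard local sampler for $\pi$ is Glauber dynamics, in which each spin is resampled at rate one from its conditional law. For $\lambda>1$ the posterior has two modes, separated by the \emph{equator}, where the overlap $R(x)=x^Tv/N$ vanishes. Worst-case mixing is therefore exponentially slow. We ask for the exponent.

For Langevin dynamics with a spherical spike, Gheissari, Grant and Yu \cite{GGY} answered this question when the spike is strong enough: the exponent is the free energy of the spiked model minus that of the null model. Their proof rests on the fact that the dynamics mixes in time $O(\log N)$ from every symmetric initialization. On the hypercube, the relevant literature falls into two parts.
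\begin{enumerate}
\item[(a)] \emph{Sampling and recovery up to sign.} For large $\lambda$, Paliy and Sohn \cite{PS} prove rapid equilibration within a phase from overlap at least $C/\lambda$. Tempered versions of $\pi$ at high temperature are treated in \cite{BCR,LMRRW}, and other samplers in \cite{Li,MW}. None of these describes the posterior dynamics at the equator.
\item[(b)] \emph{Spin glass dynamics.} At the equator, $\pi$ is the Sherrington--Kirkpatrick (SK) model at inverse temperature $\lambda>1$. The zero-field SK model has a uniform spectral gap at high temperature \cite{O1}, and it mixes in subexponential time from an equilibrium sample at low temperature \cite{O2}. At sufficiently low temperature, however, it has traps with exponential lifetimes \cite{Sellke}.
\end{enumerate}
Sharp metastability results for disordered Curie--Weiss models, such as \cite{BBI,BdHM}, concern disorder that does not break replica symmetry.

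Item (b) suggests two ways in which the formula of \cite{GGY} could fail. The equilibrium states of the equator might not be connected to the two modes without a further loss of free energy. There might also be a trap, of exponentially small mass, that is harder to leave than the modes themselves. We rule out both, all the way down to the recovery threshold.

\subsection{Main results}

\begin{definition}
Let $P^t_x$ be the law of the dynamics at time $t$ when started from $x$. Set
\[
\tmix(x)=\inf\{t: d_{\textsc{tv}}(P^t_x,\pi)\le 1/4\},\qquad \tmix=\max_x\tmix(x),
\]
and let $\Gap$ be the spectral gap of the generator.
\end{definition}

Let $\g$ be a standard Gaussian and put $\phi(s)=\E\tanh(s+\sqrt s\,\g)$. For $\lambda>1$, let $q_*$ be the positive solution of $q=\phi(\lambda^2q)$. The free energies of the spiked and null models are
\begin{align*}
F_\lambda&=\E\log2\cosh(\lambda^2q_*+\lambda\sqrt{q_*}\,\g)-\frac{\lambda^2q_*^2}{2}+\frac{\lambda^2(1-q_*)^2}{4},\\
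P_\lambda&=\lim_{N\to\infty}\frac1N\log\sum_x e^{\lambda x^TGx/2}.
\end{align*}
The second is given by the Parisi formula, recalled in Theorem \ref{thm:parisi}.

\begin{theorem}\label{thm:main}
Fix $\lambda>1$ and let $\Delta=F_\lambda-P_\lambda$. Then $\Delta>0$ and, in probability,
\[
\lim_{N\to\infty}\frac1N\log\tmix=\lim_{N\to\infty}\frac1N\log\tmix(v)=\lim_{N\to\infty}\frac1N\log\frac1{\Gap}=\Delta .
\]
\end{theorem}

\begin{remark}
For $\lambda>1$ one has $P_\lambda<\log2+\lambda^2/4$ \cite{Ton}. Hence $\Delta$ is strictly larger than $F_\lambda-\log 2-\lambda^2/4$, which is the barrier of the replica symmetric potential. The posterior is replica symmetric, but its mixing exponent is given by a formula with full replica symmetry breaking.
\end{remark}

\begin{remark}
The theorem concerns Gaussian noise at the posterior temperature, and only the exponential scale. We do not identify a prefactor or prove rapid mixing within a phase.
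\end{remark}

\subsection{Outline and proof ideas}

The lower bound is the bottleneck estimate at the equator. The upper bound follows from two propositions about the Dirichlet form
\[
\cE(f)=\sum_{\{x,x'\}}\frac{\pi(x)\pi(x')}{\pi(x)+\pi(x')}\,(f(x)-f(x'))^2 ,
\]
where the sum runs over the edges of the hypercube. They are combined in Section \ref{sec:rate}.

\subsubsection{Crossing the equator}

\begin{proposition}\label{prop:cross}
For $\lambda>1$ and $\eps>0$ there is $\delta>0$ such that the following holds with probability $1-o(1)$. For every $f$ there is a constant $a$ with
\[
\pi\big((f-a)^2>e^{N(\Delta+\eps)}\cE(f)\big)\le e^{-\delta N}.
\]
\end{proposition}

In Section \ref{sec:cross} we build a random path from $v$ to the equator whose free energy never falls appreciably below $P_\lambda$. Its points are outputs of incremental message passing algorithms in the sense of Montanari \cite{Mon}, who built on Subag \cite{Subag}. We round the spins one batch at a time, which makes the entropy of the output explicit. The algorithms form a convex set, so it is enough to find a good one at each overlap. Duality, as in \cite{AMS}, together with an inequality of Griffiths--Hurst--Sherman type reduces this to the overlaps $0$ and $q_*$.

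\subsubsection{Escaping from small sets}

\begin{proposition}\label{prop:small}
For $\lambda>1$ and $\delta>0$, with probability $1-o(1)$ we have $\pi(f^2)\le e^{N\Delta}\cE(f)$ for every $f$ such that
\begin{enumerate}
\item $\pi(f\ne0)\le e^{-\delta N}$, if $\lambda\le2$;
\item $f$ vanishes on $\{|R|\ge1-\delta\}$, if $\lambda>2$.
\end{enumerate}
\end{proposition}

The proof is in Section \ref{sec:small}. A trap of depth more than $\Delta$ survives any perturbation of $H$ whose oscillation is less than $N\Delta$, by the comparison argument of Holley and Stroock \cite{HS}. It then carries a locally stationary measure, in the terminology of \cite{LMRRW}, for the perturbed model. We show that such a measure produces a solution of the TAP equations satisfying Plefka's condition. A first moment bound shows that every glassy solution responds strongly to a field along $v$. We can therefore write down a small perturbation under which no glassy solution exists.

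The TAP solution is found by starting Bolthausen's iteration \cite{Bol} from a sample. This is the informed initialization familiar in statistical physics, and we do not claim that idea. The first moment formula is that of Bray and Moore \cite{BM}, made rigorous for exact solutions by Fan, Mei and Montanari \cite{FMM}. We need it for approximate solutions.

\section{Some preliminary equilibrium computations}

Inner products and traces are normalized: $\ip xy=x^Ty/N$, $\|x\|^2=\ip xx$ and $\tr I=1$. The norm of a matrix is its operator norm. Scalar functions act on vectors coordinatewise, and $n_s$ is the centered Gaussian density of variance $s$. We write
\[
S(a)=\inf_h\,(\log2\cosh h-ah)
\]
for the entropy of a sign with mean $a$. An event has \emph{overwhelming probability} if it fails with probability at most $e^{-cN}$ for large $N$. Conjugating by $\operatorname{diag}(v)$, we may take $v=\mathbf 1$ whenever we condition on $v$.

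Almost surely $N^{-1}\log Z_N\to F_\lambda$ \cite{DAM,LM} and $\|G\|\to2$. A union bound gives
\begin{equation}\label{eq:ground}
\limsup_N\ \max_x\tfrac12|\ip x{Gx}|\le\sqrt{\log2}.
\end{equation}
Jensen's inequality gives $P_\lambda\le\log2+\lambda^2/4$. Since $P_\lambda/\lambda$ is nonincreasing, it follows that
\begin{equation}\label{eq:rem}
P_\lambda\le\lambda\sqrt{\log2}\qquad\text{for }\lambda\ge2\sqrt{\log 2}.
\end{equation}

We use the standard identities for the binary Gaussian channel (see \cite{DAM,GSV}). With $X=s+\sqrt s\,\g$ and $s>0$,
\begin{equation}\label{eq:phi}
\phi(s)=\E\tanh^2X,\qquad \phi'(s)=\E\sech^4X<1-\phi(s)\le\frac1{1+s}.
\end{equation}
Also $\mathcal S(s):=\E S(\tanh X)=\E\log2\cosh X-s$ has derivative $-(1-\phi(s))/2$.

Let $K_r$ be the semigroup of $dX=\tanh X\,dr+dB$. Its kernel is
\begin{equation}\label{eq:K}
K_r(h,dh')=e^{-r/2}\,\frac{\cosh h'}{\cosh h}\,n_r(h'-h)\,dh' .
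\end{equation}
This is the law of $h+rx+\sqrt r\,\g$ for a sign $x$ with mean $\tanh h$. We have $K_r\tanh=\tanh$ and $\partial_rK_r\tanh^2=K_r\sech^4$. The laws $\mathcal N(s,s)K_r$ and $\mathcal N(s+r,s+r)$ agree on even functions.

For $p,q\in[0,1]$ define
\[
\psi_p(q)=p\lambda^2q+(1-p)\,\E\log2\cosh(\lambda^2q+\lambda\sqrt q\,\g)-\frac{\lambda^2q^2}2+\frac{\lambda^2(1-q)^2}4 ,
\]
and put $F(p)=\max_q\psi_p(q)$. The function $F(p)$ is Lipschitz and nonincreasing.

\begin{lemma}\label{lem:static}
Let $\lambda>1$.
\begin{enumerate}
\item The maximizer $q_p$ of $\psi_p$ is the unique positive solution of $q=p+(1-p)\phi(\lambda^2q)$. It is continuous in $p$, and $q_p\ge q_0=q_*\ge1-\lambda^{-2}$.
\item $\Delta\ge\frac23\log^3\lambda$.
\item The number $S_\lambda:=F_\lambda-\lambda^2/2$ satisfies
\[
S_\lambda=\mathcal S(\lambda^2q_*)-\frac{\lambda^2(1-q_*)^2}4=\frac12\int_0^1(\phi^{-1}(q)-\lambda^2q)_+\,dq .
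\]
\item If $\Sigma\subset[N]$ is deterministic with $|\Sigma|=pN$, and $\eps>0$, then with overwhelming probability
\[
Z_\Sigma(v):=\sum_{x:\,x_\Sigma=v_\Sigma}e^{H(x)}\le e^{N(F(p)+\eps)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\psi_p'(q)=\frac{\lambda^2}2\big(p+(1-p)\phi(\lambda^2q)-q\big)$. By \eqref{eq:phi}, this is positive on $(0,1-\lambda^{-2})$ and strictly decreasing afterwards, which gives (1). Integrating the bound $\phi(s)\ge s/(1+s)$,
\[
\Delta\ge\psi_0(1-\lambda^{-2})-\psi_0(0)\ge\tfrac12\sinh(2\log\lambda)-\log\lambda\ge\tfrac23\log^3\lambda .
\]
The first identity in (3) is algebra. The second follows from the formula for $\mathcal S'$ and Fubini's theorem.

For (4), on a slice $R(x)=R$ the spike contributes $\lambda^2R\,x^Tv-N\lambda^2R^2/2$ to $H$. Guerra's replica symmetric bound \cite{Guerra}, with overlap parameter $|R|$, bounds the expected free energy of the slice by $\psi_p(|R|)$. Now apply Gaussian concentration and sum over the $N+1$ slices.
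\end{proof}

\section{Crossing the equator}\label{sec:cross}

\subsection{The Parisi functional}

Let $\mu\ge0$ be a step function or a distribution function on $[0,1]$. Let $\Phi$ solve
\[
\Phi_t+\tfrac{\lambda^2}2(\Phi_{xx}+\mu\,\Phi_x^2)=0,\qquad\Phi(1,x)=\log2\cosh x,
\]
and put $\mathcal P_\mu(h)=\Phi(0,h)-\frac{\lambda^2}2\int_0^1t\mu(t)\,dt$. The function $\Phi(t,\cdot)$ is even and strictly convex, its derivatives are bounded, and $\Phi_x(t,\cdot)$ has range $(-1,1)$. For step functions this follows from the Cole--Hopf formula, and for distribution functions see \cite{AC1}. The associated diffusion and martingale are
\begin{equation}\label{eq:opt}
dX_t=\lambda^2\mu(t)\Phi_x(t,X_t)\,dt+\lambda\,dB_t,\qquad X_0=h,\qquad A_t=\Phi_x(t,X_t).
\end{equation}

\begin{theorem}[\cite{Tal,Lop,AC1}]\label{thm:parisi}
$P_\lambda$ is the minimum of $\mathcal P_\mu(0)$ over distribution functions $\mu(t)=\zeta([0,t])$. For $\lambda>1$ the minimizing $\zeta$ has support $[0,q]$ for some $q\in(0,1)$. For this $\mu$ and $h=0$ we have $\E A_t^2=t$ on $[0,q]$, and $\lambda^2\E\Phi_{xx}(q,X_q)^2\le1$.
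\end{theorem}

The statement about the support is \cite[Theorem 1.1]{Lop}. The next lemma is a form of the control representation of Auffinger and Chen \cite{AC2}. For a martingale $A$ with values in $[-1,1]$, in a filtration for which $B$ is a Brownian motion, write
\[
\gamma(t)=\E A_t^2,\qquad \mathcal V(t)=\lambda\E[A_tB_t]+\E S(A_t).
\]

\begin{lemma}\label{lem:var}
For every such martingale,
\[
\mathcal P_\mu(h)-h\,\E A_1\ge \mathcal V(1)+\frac{\lambda^2}2\int_0^1\mu(t)(\gamma(t)-t)\,dt,
\]
with equality for \eqref{eq:opt}. On an interval where $dA=\lambda(1-A^2)\,dB$, we have $\mathcal V'=\frac{\lambda^2}2(1-\gamma)$.
\end{lemma}

\begin{proof}
Put $Y_t=h+\lambda B_t+\lambda^2\int_0^t\mu A$. By It\^o's formula,
\[
\E\Phi(1,Y_1)-\Phi(0,h)=\lambda^2\int\mu\,\E[A\Phi_x-\tfrac12\Phi_x^2]\le\frac{\lambda^2}2\int\mu\gamma .
\]
Also $\Phi(1,Y_1)\ge A_1Y_1+S(A_1)$ and $\E[A_1Y_1]=h\E A_1+\lambda\E[A_1B_1]+\lambda^2\int\mu\gamma$. Both inequalities are equalities for \eqref{eq:opt}. The last claim is It\^o's formula with $S''(a)=-1/(1-a^2)$.
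\end{proof}

Let $\mathcal C$ be the set of step functions $\mu\ge0$ with $\int_t^1\mu\le1-t$ for all $t$. They need not be monotone. For $R\in[0,1)$ define
\[
\mathsf a(R)=\inf_{\mu\in\mathcal C}\ \inf_h\ (\mathcal P_\mu(h)-hR).
\]

\begin{lemma}\label{lem:ghs}
$\mathsf a(R)$ is a concave function of $R^2$.
\end{lemma}

\begin{proof}
We use the maximum principle as in \cite{EN,Lop}. The bounded function $u=\Phi_{xxx}$ solves
\[
u_t+\tfrac{\lambda^2}2u_{xx}+\lambda^2\mu\Phi_xu_x+3\lambda^2\mu\Phi_{xx}u=0 .
\]
It vanishes at $x=0$, and $u(1,x)\le0$ for $x\ge0$. Hence $u\le0$ for $x\ge0$. The inverse $h(R)$ of $\Phi_x(0,\cdot)$ is therefore convex on $[0,1)$, with $h(0)=0$. The derivative of $\inf_h(\mathcal P_\mu(h)-hR)$ with respect to $R^2$ is $-h(R)/(2R)$, which is nonincreasing. An infimum of concave functions is concave.
\end{proof}

\subsection{Strategies}

Let $\omega$ be uniform on $[0,1]$, $U$ uniform on $[-1,1]$, and $B$ a Brownian motion, all independent.

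\begin{definition}
A \emph{strategy} consists of a rounding time $\tau(\omega)\in[0,1]$ and a bias $A(\omega,B_{\cdot\wedge\tau})\in[-1,1]$, measurable and continuous in the path. Its spin is $\sigma=\operatorname{sign}(A-U)$. Its martingale is $\sigma_t=\E[A\mid\omega,B_{\cdot\wedge t}]$ for $t<\tau$, and $\sigma_t=\sigma$ for $t\ge\tau$. We set
\[
R=\E\sigma,\qquad V=\lambda\E[\sigma B_1]+\E S(A),\qquad p=\p(A(\omega,\cdot)\equiv1),\qquad\Gamma(t)=\E\sigma_t^2 .
\]
Its \emph{cost} is $F(p)-V-\lambda^2R^2/2$. It is \emph{$n$-admissible} if $\Gamma(k/n)\ge(k-1)/n$ for $1\le k\le n$. It is \emph{odd} if $A$ is odd in $B$.
\end{definition}

Two strategies can be mixed by using part of $\omega$ to choose between them. The quantities $R$, $V$, $p$ and $\Gamma$ are linear under mixing.

\begin{lemma}\label{lem:dual}
For $R\in[0,1)$, $n\ge1$ and $\eps>0$, there is an $n$-admissible strategy with mean $R$ and $V\ge\mathsf a(R)-\eps$.
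\end{lemma}

\begin{proof}
Put $r_k=\int_{(k-1)/n}^{k/n}(\Gamma(t)-t)\,dt$. Since $\Gamma$ is nondecreasing, a strategy with all $r_k\ge0$ is $n$-admissible. Suppose the lemma fails. Then the vectors $(V-\mathsf a(R)+\eps,r_1,\dots,r_n)$, over strategies with mean $R$, form a convex set that misses the nonnegative orthant. Separate the two sets. The coefficient of $V$ is positive, because the strategy $\tau=0$, $A=R$ has all $r_k>0$. We obtain a step function $\mu\ge0$ such that every strategy with mean $R$ satisfies
\begin{equation}\label{eq:sep}
V+\frac{\lambda^2}2\int_0^1\mu\,(\Gamma-t)\le\mathsf a(R)-\eps .
\end{equation}

Let $\tau$ maximize $\int_\tau^1(\mu-1)$. Let $\tilde\mu$ equal $\mu$ before $\tau$ and $1$ after $\tau$. Maximality gives $\tilde\mu\in\mathcal C$. It also gives $\int_\tau^s(\mu-1)\ge0$ for $s\ge\tau$, and hence $\int_\tau^1(\mu-1)(1-t)\,dt\ge0$.

Take \eqref{eq:opt} for $\tilde\mu$, with $h$ chosen so that $A_0=R$. After time $\tau$ it satisfies $dA=\lambda(1-A^2)\,dB$. Consider the strategy that rounds $A_\tau$ at time $\tau$. By Lemma \ref{lem:var}, the left side of \eqref{eq:sep} for this strategy equals
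\[
\mathcal P_{\tilde\mu}(h)-hR+\frac{\lambda^2}2\int_\tau^1(\mu-1)(1-t)\,dt\ \ge\ \mathsf a(R),
\]
a contradiction.
\end{proof}

Consider martingales $A_t(\omega,B)$ that are continuous in the path $B$. Call one \emph{regular at $q$} if $\gamma(t)\ge t$ on $[0,q]$, $\gamma(q)=q$, and on $[q,1]$ we have $dA=\lambda(1-A^2)\,dB$ and $\gamma'\le1$. Its \emph{value} is $T=\mathcal V(q)+\lambda^2(1-q)^2/4$.

\begin{lemma}\label{lem:regular}
Rounding a regular martingale at a suitable independent time gives a strategy with $\Gamma(t)\ge t$ for all $t$ and $V=T$. If its mean $R$ lies in $[0,1)$, then $\mathsf a(R)\ge T$.
\end{lemma}

\begin{proof}
On $[q,1)$ we have $\gamma'(t)(1-t)\le1-t\le1-\gamma(t)$, so $(1-t)/(1-\gamma(t))$ is nonincreasing. Take this function as $\p(\tau>t)$, with $\tau\ge q$. Then $\Gamma(t)=t$ on $[q,1]$, and $V=\mathcal V(q)+\int_q^1\mathcal V'(t)\,\p(\tau>t)\,dt=T$.

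For $\mu\in\mathcal C$, Lemma \ref{lem:var} gives
\[
\mathcal P_\mu(h)-hR-T\ge\frac{\lambda^2}2\int_q^1(1-\mu)(t-\gamma)=\frac{\lambda^2}2\int_q^1(1-\gamma'(s))\int_s^1(1-\mu)\,dt\,ds\ge0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ends}
For each $p\in[0,1]$ there is a regular martingale whose strategy has parameter $p$, mean $q_p$ and cost $0$. There is also an odd regular martingale with value $P_\lambda$. Consequently
\begin{equation}\label{eq:level}
\mathsf a(R)+\lambda^2R^2/2\ge P_\lambda\qquad\text{for }0\le R\le q_* .
\end{equation}
\end{lemma}

\begin{proof}
Let $q=q_p$. With probability $p$ take $A\equiv1$. Otherwise take $A_q=\tanh(\lambda^2q+\lambda B_q)$, use conditional expectations before time $q$, and continue by $dA=\lambda(1-A^2)\,dB$. Then $\E A_q=\gamma(q)=q$. Before time $q$, the Clark--Ocone formula gives $\gamma'\le\lambda^2\E(1-A_q^2)^2$. After time $q$ we have $\gamma'=\lambda^2\E(1-A_t^2)^2$. Both are at most $\lambda^2(1-q)\le1$, so $A$ is regular. Since $S(\tanh h)=\log2\cosh h-h\tanh h$, we get $T+\lambda^2q^2/2=\psi_p(q)=F(p)$.

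Next take the martingale of Theorem \ref{thm:parisi}. It is odd, and its value is $P_\lambda$ by Lemma \ref{lem:var}. To see that it is regular, it suffices to show that $\gamma'(t)=\lambda^2\E\sech^4X_t$ is nonincreasing on $[q,1]$. By Girsanov's theorem and the equation for $\Phi$, the law of $X$ on $[0,q]$ has density
\[
\exp\Big(\int_0^q\mu(t)\,d\Phi(t,\lambda B_t)\Big)=\exp\Big(\Phi(q,\lambda B_q)-\int\Phi(t,\lambda B_t)\,\zeta(dt)\Big)
\]
with respect to the law of $\lambda B$. Here $e^{\Phi(q,\cdot)}$ is proportional to $\cosh$, and each $\Phi(t,\cdot)$ is even and convex. By Pr\'ekopa's theorem, $X_q$ has density $w\cosh$ with $w$ even and log-concave. By \eqref{eq:K}, with $r=\lambda^2(t-q)$,
\[
\E\sech^4X_t=e^{-r/2}\,\E\,(w*\sech^3)(\sqrt r\,\g).
\]
This is nonincreasing in $r$, since $w*\sech^3$ is even and log-concave.

Lemma \ref{lem:regular} now gives $\mathsf a(0)\ge P_\lambda$ and $\mathsf a(q_*)+\lambda^2q_*^2/2\ge F_\lambda\ge P_\lambda$. Lemma \ref{lem:ghs} gives \eqref{eq:level}.
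\end{proof}

\subsection{From strategies to configurations}

Take $v=\mathbf1$. Fix an $n$-admissible strategy, and put $\Gamma_k=\Gamma(k/n)$ for $k\ge1$ and $\Gamma_0=0$. Assume that it is \emph{nondegenerate}, meaning that $\Gamma_k$ is strictly increasing. We now define its run on a symmetric matrix $J$.

Give each site $i$ independent copies $\omega_i,U_i$ and an independent Brownian motion $W_i$. Let $w_1,\dots,w_n$ be independent standard Gaussian vectors. The run produces vectors $g_1,\dots,g_n$. The path $B_i$ is obtained from $W_i$ by adding a constant drift on each interval $[\frac2n+\Gamma_{k-1},\frac2n+\Gamma_k]$, chosen so that the increment over that interval is $\sqrt{\Gamma_k-\Gamma_{k-1}}\,g_{k,i}$.

At step $k$ the paths are known up to time $k/n\le\frac2n+\Gamma_{k-1}$, by admissibility. Evaluate $\sigma_{k/n}$ at each site to get a vector $\sigma^k$. Let $e_1,\dots,e_k$ be the Gram--Schmidt orthonormalization of $\sigma^1,\dots,\sigma^k$, using a uniformly random new direction in case of linear dependence. With $\Pi_k$ the projection onto their span, set
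\[
g_k=(I-\Pi_k)Je_k+\Pi_kw_k .
\]
The \emph{output} is $\sigma^n\in\{\pm1\}^N$. Let $L=\prod_i(1+\sigma^n_iA_i)/2$, where $A_i$ is the bias at site $i$.

\begin{lemma}\label{lem:run}
For every $x$ and $\ell>0$ we have $\p(\sigma^n=x,\ L\le\ell\mid J,\omega)\le\ell$. If $J=G$ and $\eps>0$, then with overwhelming probability
\[
\tfrac1N\log L\le-\E S(A)+\eps,\qquad \tfrac1NH(\sigma^n)\ge\lambda\E[\sigma B_1]+\tfrac{\lambda^2}2R^2-\lambda\sqrt{2/n}-\eps .
\]
\end{lemma}

\begin{proof}
The variable $U_i$ is not used before site $i$ is rounded. Successive conditioning therefore gives $\E[\mathbf 1_{\sigma^n=x}/L\mid J,\omega]\le1$, which proves the first claim.

Let $J=G$. Given the first $k-1$ steps, the compression of $G$ to the complement of $e_1,\dots,e_{k-1}$ has its unconditioned law. So $g_k$ is standard Gaussian and independent of the past, and $\ip{e_k}{Ge_k}\sim\mathcal N(0,2/N)$. In particular the triples $(\omega_i,U_i,B_i)$ are i.i.d., and $B_i$ is a Brownian motion.

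The limits that follow hold, to any fixed accuracy, with overwhelming probability. The law of large numbers gives the bound on $L$, together with $R(\sigma^n)\to R$ and $\ip{\sigma^j}{\sigma^k}\to\Gamma_{j\wedge k}$. Thus $c_k:=\ip{\sigma^n}{e_k}\to\sqrt{\Gamma_k-\Gamma_{k-1}}$. Since $\|\Pi_kg_k\|\to0$,
\[
\tfrac12\ip{\sigma^n}{G\sigma^n}=\sum_kc_k\ip{(I-\Pi_k)\sigma^n}{g_k}+\tfrac12\sum_kc_k^2\ip{e_k}{Ge_k}\longrightarrow\E[\sigma(B_{1+2/n}-B_{2/n})].
\]
The limit is at least $\E[\sigma B_1]-\sqrt{2/n}$.
\end{proof}

\begin{lemma}\label{lem:stable}
Use the same randomness for all runs, and fix $\eps>0$.
\begin{enumerate}
\item Consider the mixtures, with weight $\alpha\in[0,1]$, of two nondegenerate $n$-admissible strategies. Each $\alpha_0$ has a neighborhood such that, for each $\alpha$ in it, the outputs on $G$ for $\alpha$ and $\alpha_0$ are within distance $\eps$ with overwhelming probability.
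\item For an odd strategy, the outputs on $G$ and on $G+\frac\lambda N\mathbf1\mathbf1^T$ are within distance $\eps$ with overwhelming probability.
\end{enumerate}
\end{lemma}

\begin{proof}
We show by induction that $\sigma^k$ and $g_k$ are as close as we wish in the two runs. Suppose this holds before step $k$. Then at all but a small fraction of sites the two runs use the same component of the mixture, and their paths are uniformly close on $[0,k/n]$.

Since $A\ne U$ almost surely, $\sigma_{k/n}$ is almost surely continuous at the path of the reference run. Its oscillation over a small ball of paths thus has small expectation. The law of large numbers for the reference run shows that the two vectors $\sigma^k$ are close. The limiting Gram matrix is nonsingular, so $e_k$ and $\Pi_k$ are close too. Hence so are the vectors $g_k$, on the event $\|G\|\le3$.

In (2), the vector $Je_k$ has the extra term $\lambda\ip{\mathbf1}{e_k}\mathbf1$. It is negligible because $\E\sigma_t=0$ for all $t$.
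\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cross}]
Fix a small $\eta>0$ and take $n$ with $\lambda\sqrt{2/n}\le\eta$. We form a finite list of $n$-admissible strategies in three parts:
\begin{itemize}
\item those of Lemma \ref{lem:ends}, for a fine grid of $p$ from $1$ down to $0$;
\item those of Lemma \ref{lem:dual}, for a fine grid of $R$ from $q_*$ down to $0$;
\item the odd strategy of Lemma \ref{lem:ends}.
\end{itemize}
Mix into each one, with a small weight, the odd strategy with $A=0$ and $\tau$ uniform. That strategy has $\Gamma(t)=t$, so the results are admissible and nondegenerate. By \eqref{eq:level}, the continuity of $q_p$, and $F(p)\le F_\lambda$, we can arrange that every mixture of two consecutive strategies has cost at most $\Delta+\eta$.

Run these mixtures on $\operatorname{diag}(v)G\operatorname{diag}(v)$ and multiply the outputs coordinatewise by $v$. Let $x^*$ be obtained in the same way from the last strategy, with $M$ in place of $G$. For an odd strategy, flipping the signs of $W_i$, $U_i$ and $w_{k,i}$ at the sites with $v_i=-1$ undoes the conjugation. So, given $(M,v)$, the configuration $x^*$ has the law of the output on $M$. In particular, \emph{$x^*$ and $v$ are independent given $M$.}

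By Lemma \ref{lem:stable} and compactness, we can select outputs $x^1,\dots,x^K$, with $K$ independent of $N$, such that consecutive terms of $v,x^1,\dots,x^K,x^*$ are within distance $\eta$ with overwhelming probability. For each $j$, let $\Sigma_j$ be the set of sites whose seed $\omega_i$ forces $A\equiv1$. Then $x^j=v$ on $\Sigma_j$. Let $\mathcal G$ be the event that these distance bounds hold, that $\|M\|\le\lambda+3$, and that the bounds of Lemmas \ref{lem:run} and \ref{lem:static}(4) hold with error $\eta$ for every $j$. It has overwhelming probability.

Given $M$ and $\omega$, the signal $v$ has law $\pi$. It agrees with a fixed $x$ on $\Sigma_j$ with probability $Z_{\Sigma_j}(x)/Z_N$. Combining this with Lemma \ref{lem:run} and the bound on the cost,
\[
\p(x^j=x,\ \mathcal G\mid M)\le e^{N(\Delta+5\eta)}\pi(x).
\]

Join consecutive terms by shortest paths. On $\mathcal G$, every vertex of the resulting path is within distance $\eta$ of some $x^j$. A ball of radius $\eta$ has $e^{o_\eta(1)N}$ points, and $H$ varies on it by $O(\eta N)$. So, given $M$, the probability that $\mathcal G$ holds and the path visits $x$ is at most $e^{N(\Delta+o_\eta(1))}\pi(x)$.

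The path has $O(N)$ edges, and each edge at $x$ has weight at least $e^{-C\sqrt N}\pi(x)$ in $\cE$. For small $\eta$, the Cauchy--Schwarz inequality gives, for every $f$,
\[
\E\big[(f(v)-f(x^*))^2\mathbf1_{\mathcal G}\mid M\big]\le e^{N(\Delta+\eps/2)}\cE(f).
\]
With probability $1-o(1)$, the conditional probability $\p(\mathcal G^c\mid M)$ is exponentially small. Apply Markov's inequality. By conditional independence, we may take $a=f(x^*)$ for a suitable value of $x^*$.
\end{proof}

\section{Escaping from small sets}\label{sec:small}

Take $v=\mathbf1$ and $\beta=\min(\lambda,2)$. We put the matrices $G=G_N$ on one probability space. We then fix a realization in the probability-one event on which the almost sure statements of Section 2 and Appendix \ref{ap:rmt} hold.

\begin{definition}
A sequence $\nu$ of measures on $\{\pm1\}^N$ is \emph{locally stationary at field $b$} if
\[
\frac1N\sum_i\E_\nu\big|\E_\nu[x_i\mid x_{-i}]-\tanh(b+\beta(Gx)_i)\big|\to0 .
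\]
For a law $\rho$ on $\mathbb R$, put $q=\rho(\tanh^2)$ and $c=\beta^2(1-q)$. We call $\rho$ a \emph{TAP state at field $b$} if it satisfies Plefka's condition $\beta^2\rho(\sech^4)\le1$ and, along a subsequence, it is the weak limit of the empirical laws of vectors $h$ with
\begin{equation}\label{eq:tap}
\|h+c\tanh h-\beta G\tanh h-b\mathbf1\|\to0 .
\end{equation}
Its \emph{overlap} is $\rho(\tanh)$.
\end{definition}

Plefka's condition gives $q\ge1-1/\beta>0$. The following classification is proved in Appendix \ref{ap:response}.

\begin{lemma}\label{lem:response}
Let $r=1-1/\beta\in(0,\frac12]$. Let $\rho$ be a TAP state at field $b\ge0$ with overlap $R$. Then either $\rho=\mathcal N(b,\beta^2q)$, or
\[
b<b_0(R):=\beta^2\,\frac{R+2r^2/3}{1+r/2}.
\]
\end{lemma}

\subsection{From local stationarity to the TAP equations}

Let $\xi=(\xi_i)_{i\le N}$ be site data with values in $\mathbb R^3$. A \emph{program} is a sequence of smooth functions $\vartheta_a(\xi,z^1,\dots,z^{a-1})$, each bounded together with each of its derivatives. It defines \emph{inputs} $u^a$ and their \emph{fields} $z^a$ by
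\begin{equation}\label{eq:field}
u^a=\vartheta_a(\xi,z^1,\dots,z^{a-1}),\qquad z^a=\beta Gu^a-\beta^2\sum_{a'<a}\ip{\mathbf1}{\partial_{a'}\vartheta_a}\,u^{a'} .
\end{equation}
The correction term makes the field at a site insensitive to the data at that site, even when the data are chosen with knowledge of $G$. This is the content of the next lemma, proved in Appendix \ref{ap:rmt}.

\begin{lemma}\label{lem:cavity}
Fix a program and an index $a$. Let $\xi^{(i)}$ be $\xi$ with its $i$th entry replaced by $\xi_i'$. Uniformly in $\xi$ and $\xi'$,
\[
\max_i\|z^a(\xi^{(i)})-z^a(\xi)\|=O(N^{-1/2}),\qquad\frac1N\sum_i|z_i^a(\xi^{(i)})-z_i^a(\xi)|^2\to0 .
\]
\end{lemma}

\begin{proposition}\label{prop:lsd}
Let $\nu$ be locally stationary at field $b$, with $R(x)\to R$ in $\nu$-probability.
\begin{enumerate}
\item There is a TAP state at field $b$ with overlap $R$.
\item Suppose that $\beta=\lambda$ and $b=\lambda^2q_*$, and that every such state equals $\mathcal N(b,b)$. Then $\KL(\nu\|\pi)=o(N)$.
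\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\kappa\ge0$ and $n\ge1$. Let $x\sim\nu$, let $y=\kappa x+\sqrt\kappa\,g$ with $g$ standard Gaussian, and put $w=\E[x\mid y]$. The site data are $\xi=(x,y,w)$. The side information $y$ is needed only for (2).

Define a chain as follows. Put $m^0=x$, let $z^{k+1}$ be the field of $m^k$, and set
\[
h^k=b+y\mathbf1_{k\le n}+z^k,\qquad m^k=\tanh h^k\qquad(k\ge1).
\]
Let $\omega_k=(y,w)$ for $k\le n$, and let $\omega_k$ be empty for $k>n$. Fix a countable family of test functions that is dense in $C_c^1$ in each dimension and contains the functions defining the chain. Let $\cZ_k$ be the smallest set of fields that contains $z^k$ and also contains the field of every test function of $\omega_k$ and finitely many members of $\cZ_k$. As sets of formal symbols, $\cZ_{k+1}\subset\cZ_k\setminus\{z^k\}$.

\emph{Step 1: the limiting law.} Let $u$ be a test function of $(y,w)$ and finitely many fields, and put $Y=\ip{x-m^1}u$. Flip $x_i$ while keeping $y$ and $w$ fixed. By Lemma \ref{lem:cavity}, this changes $u_iY$ by $o(1)$ on average over $i$. By local stationarity and Bayes' rule, $m_i^1$ is close on average to $\E[x_i\mid x_{-i},y]$. Hence
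\[
\E Y^2=\frac1N\sum_i\E[(x_i-m^1_i)u_iY]\to0 .
\]
For fields whose programs do not use $w$, we can instead replace $y_i$ by an independent copy given $x$. The same argument shows that, in the empirical average of a test function of $x$, $y$ and such fields, integrating out $y_i$ given $x_i$ causes an error that tends to zero in probability.

Pass to a subsequence on which these countably many errors tend to zero almost surely. The fields have bounded norm, so the empirical law of the site data and all the fields is tight. Take any limit point, and denote its coordinates by the same letters. It has three properties.
\begin{enumerate}
\item[(i)] $\E[x\mid y,w,\cZ_1]=m^1$.
\item[(ii)] Given $x$ and $\cZ_{n+1}$, the law of $y$ is $\mathcal N(\kappa x,\kappa)$.
\item[(iii)] $\E[u\,Gu']=\E[u'\,Gu]$ for any two inputs, where $Gu$ is defined through \eqref{eq:field}.
\end{enumerate}
Property (iii) is the symmetry of $G$. It passes to the limit because inputs are bounded and fields are bounded in $L^2$.

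\emph{Step 2: a reverse martingale.} Let $\cA_k=\sigma(\omega_k,\cZ_k)$ and $q_k=\E(m^k)^2$. We claim that $m^k=\E[x\mid\cA_k]$. The case $k=1$ is (i). Assume the claim up to $k$, and put $\gamma_k=\beta^2(q_{k-1}-q_k)\ge0$.

Let $u=\vartheta(\omega_k,z^k,\dots)$ be a test function of $\omega_k$ and members of $\cZ_k$. By \eqref{eq:field}, $\beta Gu$ is the sum of $\beta^2\E[\partial_{z^k}\vartheta]\,m^{k-1}$ and an $\cA_k$-measurable variable. Hence
\[
\E[(m^{k-1}-m^k)\,\beta Gu]=\gamma_k\,\E\,\partial_{z^k}\vartheta .
\]
On the other hand, with $m^{-1}=0$,
\begin{equation}\label{eq:diff}
\beta G(m^{k-1}-m^k)=z^k-z^{k+1}+\beta^2(1-q_{k-1})m^{k-2}-\beta^2(1-q_k)m^{k-1}.
\end{equation}
Multiply by $u$ and use (iii) and the induction hypothesis. This gives the Stein identity
\[
\E[(z^k-z^{k+1}-\gamma_k\tanh h^k)\,\vartheta]=\gamma_k\,\E\,\partial_{z^k}\vartheta .
\]
It determines the conditional law of $z^k$ given $\omega_k$ and $\cZ_k\setminus\{z^k\}$. By \eqref{eq:K}, under this conditioning $h^k$ has law $K_{\gamma_k}(b+y\mathbf1_{k\le n}+z^{k+1},\cdot)$. Therefore
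\[
\E[x\mid\omega_k,\cZ_{k+1}]=\tanh(b+y\mathbf1_{k\le n}+z^{k+1}).
\]
This is the claim for $k+1$ when $k\ne n$. When $k=n$, we remove $y$ by (ii) and Bayes' rule.

\emph{Step 3: the TAP state.} We have shown that, given $(h^j)_{j>k}$, the law of $h^k$ is $K_{\gamma_k+\kappa\mathbf1_{k=n}}(h^{k+1},\cdot)$. Since $\sum_k\gamma_k\le\beta^2$, the sequence $h^k$ converges in $L^2$. Let $\rho$ be the law of the limit and let $q=\lim q_k<1$. Then $\rho(\tanh)=\E x=R$, and
\begin{equation}\label{eq:law}
h^k\sim\rho\,K_{\beta^2(q_{k-1}-q)+\kappa\mathbf1_{k\le n}} .
\end{equation}
The function $s\mapsto\rho K_s\tanh^2$ is strictly increasing, with value $q$ and derivative $\rho(\sech^4)$ at zero. So $q_k>q$ for all $k$, and
\[
1\ge\frac{q_k-q}{q_{k-1}-q}\longrightarrow\beta^2\rho(\sech^4).
\]
This is Plefka's condition.

For large $k$, the finite-$N$ form of \eqref{eq:diff} bounds the left side of \eqref{eq:tap} at $h^k$ by $C\sqrt{q_{k-2}-q}+o(1)$. A diagonal sequence shows that $\rho$ is a TAP state. This proves (1).

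\emph{Step 4: energy and entropy.} Under the hypotheses of (2), every limit point has $\rho=\mathcal N(b,b)$ and $q=R=q_*$. Take $\kappa=0$. By \eqref{eq:law}, $\E[xh^1]=\E[h^1\tanh h^1]=\lambda^2$. Hence
\[
\frac{H(x)}N\longrightarrow\frac12(\lambda^2-bR)+\frac{\lambda^2R^2}2=\frac{\lambda^2}2
\]
in $\nu$-probability.

For general $\kappa$, \eqref{eq:law} gives $q_k=\phi(\lambda^2q_{k-1}+\kappa)$ for $k\le n$, starting from the value $1$. As $n\to\infty$, $q_n$ decreases to the solution $q(\kappa)\ge q_*$ of $\phi^{-1}(q)-\lambda^2q=\kappa$. Since $w$ is $\cA_n$-measurable, $\E(x-w)^2\ge1-q_n$ at every limit point. So $\liminf_N\E\|x-w\|^2\ge1-q(\kappa)$.

By the I-MMSE identity \cite{GSV}, Fatou's lemma and Lemma \ref{lem:static}(3), the Shannon entropy of $\nu$ satisfies
\[
\liminf_N\frac{\Ent(\nu)}N\ge\frac12\int_0^\infty(1-q(\kappa))\,d\kappa=S_\lambda .
\]
Thus $\KL(\nu\|\pi)=\log Z_N-\nu(H)-\Ent(\nu)=o(N)$.
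\end{proof}

\subsection{Removing the traps by a small perturbation}

For a small $\eps_0>0$, define a positive, continuous, increasing function on $[0,1)$ by
\[
b(R)=\begin{cases}\max\{\lambda^2R,\ b_0(R)\},&\lambda\le2,\\[2pt] \max\{\lambda^2R,\ b_0(R),\ \phi^{-1}(R)\}+\eps_0,&\lambda>2.\end{cases}
\]
In the first case it extends continuously to $R=1$. Put
\[
\mathcal B(R)=\int_0^{|R|}b,\qquad \varpi(x)=\exp\Big(\frac\beta2x^TGx+N\mathcal B(R(x))\Big).
\]
By \eqref{eq:ground}, the oscillation of $N^{-1}\log(\varpi/\pi)$ is at most $\mathsf O+o(1)$, where
\[
\mathsf O=2(\lambda-\beta)\sqrt{\log2}+\int_0^1(b(R)-\lambda^2R)\,dR .
\]

\begin{lemma}\label{lem:osc}
For every $\lambda>1$ we have $\mathsf O<\Delta$, provided $\eps_0$ is small enough.
\end{lemma}

This is an elementary computation, given in Appendix \ref{ap:osc}.

\begin{proof}[Proof of Proposition \ref{prop:small}]
Suppose that, along a subsequence, there are functions $f$ as in the statement with $\cE(f)<e^{-N\Delta}\pi(f^2)$. Write $\cE_\varpi$ for the form with weights $\varpi$ in place of $\pi$. The form is increasing and homogeneous in the weights, so Lemma \ref{lem:osc} gives $\cE_\varpi(f)\le e^{-cN}\sum\varpi f^2$ for some $c>0$.

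Let $R_N$ be the overlap whose slice contributes most to $\sum\varpi f^2$. By symmetry we may assume $R_N\ge0$, and we may assume $R_N\to R$. If $\lambda>2$, then $R\le1-\delta$. Define $\tilde\varpi$ by replacing $\mathcal B(R(x))$ in $\varpi$ with
\[
\mathcal B(R_N)+b(R_N)(R(x)-R_N)-(R(x)-R_N)^2 .
\]
Since $\mathcal B$ is convex, $\tilde\varpi\le\varpi\,e^{-N(R(x)-R_N)^2}$, with equality on the chosen slice. Let $\nu\propto\tilde\varpi f^2$. Then $R(x)\to R$ in $\nu$-probability, and
\[
\cE_{\tilde\varpi}(f)\le(N+1)e^{-cN}\sum\tilde\varpi f^2 .
\]

On each edge, use the inequality $\E|f^2-\E f^2|\le2\sqrt{\operatorname{Var}(f)\,\E f^2}$ for the two-point conditional law of $\tilde\varpi$, and sum by Cauchy--Schwarz. This shows that the one-site conditional laws of $\nu$ and $\tilde\varpi$ differ by $o(1)$ in $\nu$-mean. So $\nu$ is locally stationary at field $b=b(R)>0$.

By Proposition \ref{prop:lsd}(1), there is a TAP state at field $b$ with overlap $R$. Let $\rho$ be any such state. Since $b\ge b_0(R)$, Lemma \ref{lem:response} gives $\rho=\mathcal N(b,s)$ with $s=\beta^2q$. Conditioning on $|h|$,
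\[
R=\E_\rho[\tanh h\,\tanh(bh/s)] .
\]
By concavity of $\tanh$ on $[0,\infty)$, $b<s$ would give $R>bq/s=b/\beta^2$. This contradicts $b\ge\lambda^2R$, so $b\ge s$.

Suppose $\lambda>2$. The mean $\E\tanh(b+\sqrt s\,\g)$ is concave in $b\ge0$, and hence nonincreasing in $s$ by the heat equation. So $R\ge\phi(b)$, which contradicts $b>\phi^{-1}(R)$.

Suppose $\lambda\le2$. If $b>s$, the last display gives $q<R<b/\lambda^2$. We also have $q=\E\tanh^2(b+\sqrt s\,\g)>\phi(\lambda^2q)$. Thus $R>q>q_*\ge r(2-r)>4r/3$. But $b(R)=\lambda^2R$ for $R\ge4r/3$, a contradiction. Hence $b=s$, so $q=q_*$ and $\rho=\mathcal N(b,b)$. Proposition \ref{prop:lsd}(2) now gives $\KL(\nu\|\pi)=o(N)$. This is impossible, since the support of $\nu$ has $\pi$-measure at most $e^{-\delta N}$.
\end{proof}

\section{The exact metastability rate}\label{sec:rate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Positivity of $\Delta$ is Lemma \ref{lem:static}(2). Fix $\eps\in(0,\Delta)$.

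\emph{Lower bound.} The set $E=\{|R|\le1/N\}$ has $\pi(E)\le e^{-N(\Delta-o(1))}$, since the spike contributes $o(1)$ to $H$ there. The stationary dynamics visits $E$ before time $T=e^{N(\Delta-\eps)}$ with probability at most $(1+NT)\pi(E)=o(1)$. Otherwise it stays in a half-space of $\pi$-measure at most $1/2$. So for $x\sim\pi$ we have $\tmix(x)\ge T$ with probability $1-o(1)$. The pairs $(M,x)$ and $(M,v)$ have the same law. Hence $\tmix\ge\tmix(v)\ge T$ with probability $1-o(1)$.

\emph{Upper bound.} Let $f$ be an eigenfunction for the spectral gap, and let $a$ be given by Proposition \ref{prop:cross}. Choose both as measurable functions of $M$. Put $A^2=e^{N(\Delta+\eps)}\cE(f)$ and $f_1=(|f-a|-2A)_+$. We check that Proposition \ref{prop:small} applies to $f_1$ with probability $1-o(1)$. For $\lambda\le2$ this is immediate.

Let $\lambda>2$. Given $M$, both $v$ and $-v$ have law $\pi$, so $|f(\pm v)-a|\le A$ with probability $1-o(1)$. On $\{|R|\ge1-\delta\}$ we have $H\ge N(\lambda^2/2-o_\delta(1))$. Every edge in this set therefore has weight at least $e^{-N(S_\lambda+o_\delta(1))}$ in $\cE$. By \eqref{eq:rem}, $S_\lambda<\Delta$. Following a shortest path to $\pm v$ shows that $|f-a|\le2A$ on this set when $\delta$ is small. So $f_1$ vanishes there.

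Since $\cE(f_1)\le\cE(f)$, we conclude that
\[
\operatorname{Var}_\pi(f)\le8A^2+2\pi(f_1^2)\le10\,e^{N(\Delta+\eps)}\cE(f).
\]
Thus $\Gap^{-1}\le10e^{N(\Delta+\eps)}$. Finally, $\tmix\le\Gap^{-1}\log(4/\min\pi)=O(N)\,\Gap^{-1}$ by \cite[Chapter 20]{LP}. Together with the lower bound, this gives all three limits.
\end{proof}

\appendix

\section{Deferred random matrix estimates}\label{ap:rmt}

We twice use the same principle. Suppose a function of $G$ and of finitely many bounded diagonal matrices is $O(N^{-1/2})$-Lipschitz in $G$ for the Hilbert--Schmidt norm, and $O(1)$-Lipschitz in the diagonal matrices for the operator norm, on $\{\|G\|\le3\}$. A Lipschitz extension of it then concentrates at speed $N^2$. A net of the diagonal matrices has only $e^{O(N)}$ points. So, almost surely, the function is within $o(1)$ of its median uniformly over the diagonal matrices.

\begin{proof}[Proof of Lemma \ref{lem:cavity}]
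The first bound follows by induction from \eqref{eq:field}, because inputs are bounded and each coefficient changes by $O(N^{-1/2})$.

For bounded diagonal matrices $D_0,D_1,\dots$, define
\[
P_0=D_0,\qquad Q_0=GP_0,\qquad P_k=D_kQ_{k-1},\qquad Q_k=GP_k-\tr(D_k)P_{k-1}.
\]
We claim that almost surely, for each $k$ and uniformly in the $D_j$,
\begin{equation}\label{eq:four}
\frac1N\sum_{i,j}(Q_k)_{ij}^4\to0 .
\end{equation}

First let the $D_j$ be deterministic. Off-diagonal entries of $Q_k$ have mean zero, by conjugation with sign matrices. The matrix $Q_k$ is obtained from $GD_kG\cdots GD_0$ by inclusion--exclusion over contractions of adjacent factors $G$. Every noncrossing pairing contains an adjacent pair, so by Wick's formula the diagonal entries have mean $O(1/N)$. On $\{\|G\|\le3\}$ each entry is $O(1)$-Lipschitz in $G$, so its fluctuations are $O(N^{-1/2})$ in $L^4$. Hence the left side of \eqref{eq:four} has median $O(1/N)$. It is $O(N^{-1/2})$-Lipschitz, so the principle above proves \eqref{eq:four}.

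Let $\mathsf U^a$ and $\mathsf Z^a$ be the matrices whose $i$th columns are the changes in $u^a$ and $z^a$ under $\xi\mapsto\xi^{(i)}$. Write $\approx$ for equality up to $o(\sqrt N)$ in Hilbert--Schmidt norm. We show by induction that $(\mathsf U^a,\mathsf Z^a)$ is $\approx$ a bounded linear combination of pairs $(P_k,\beta Q_k)$.

Put $D_{aa'}=\operatorname{diag}(\partial_{a'}\vartheta_a)$. Taylor's formula and \eqref{eq:four} give
\[
\mathsf U^a\approx D_a+\sum_{a'<a}D_{aa'}\mathsf Z^{a'},
\]
where the bounded diagonal matrix $D_a$ records the direct effect of changing $\xi_i$. In the same way, the matrix of changes of $\partial_{a'}\vartheta_a$ is $\approx$ a matrix of bounded operator norm. So the changes in the coefficients of \eqref{eq:field} contribute $\approx0$, and
\[
\mathsf Z^a\approx\beta G\mathsf U^a-\beta^2\sum_{a'<a}\tr(D_{aa'})\mathsf U^{a'} .
\]
This closes the induction. The diagonal terms of \eqref{eq:four} give the second bound.
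\end{proof}

\begin{lemma}\label{lem:det}
Fix $\eta,\kappa>0$. Almost surely, uniformly over diagonal $D$ with entries in $[\kappa,1]$ and $\beta^2\tr D^2\le1$, the matrix $\mathsf S=D^{-1}+\beta^2\tr D-\beta G$ satisfies
\[
\tfrac12\tr\log(\mathsf S^2+\eta^2)\le\tr\log D^{-1}+\tfrac{\beta^2}2(\tr D)^2+\eta/\beta+o(1).
\]
\end{lemma}

\begin{proof}
Put $d=\tr D$ and $\mathsf A=D^{-1}+\beta^2d$. By Pastur's theorem and the principle above, we may replace the spectral law of $\mathsf S$ by the free convolution $\mathfrak m$ of the spectral law of $\mathsf A$ with the semicircle law of variance $\beta^2$.

We use Biane's description of $\mathfrak m$ \cite{Biane}. Its density is at most $1/(\pi\beta)$, so removing $\eta$ costs at most $\eta/\beta$. For $u<\beta^2d$, put $g(u)=\tr(\mathsf A-u)^{-1}$ and $E(u)=u-\beta^2g(u)$. The hypothesis gives $E'>0$, and $E$ maps $(-\infty,\beta^2d)$ onto $(-\infty,0)$. Hence $\mathfrak m$ is supported in $[0,\infty)$, and $\int(x-E(u))^{-1}\mathfrak m(dx)=g(u)$. Integrating from $-\infty$,
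\[
\int\log(x-E(u))\,\mathfrak m(dx)=\tr\log(\mathsf A-u)+\tfrac{\beta^2}2g(u)^2 .
\]
Now let $u\uparrow\beta^2d$.
\end{proof}

\begin{lemma}\label{lem:count}
Almost surely the following holds for every $b$ and every TAP state $\rho$ at field $b$. Put $s=\beta^2q$. There is a real $t$ with $s\ge\beta^2-\beta+t$ such that the measure
\[
\mathfrak n(dh)=n_s(h-t\tanh h-b)\,e^{-t\sech^2h}\,dh ,
\]
of total mass $\Lambda$, satisfies
\begin{equation}\label{eq:count}
\KL(\rho\,\|\,\mathfrak n/\Lambda)\le\log\Lambda-\frac{t^2}{2\beta^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $h^0$ be the vectors in \eqref{eq:tap} and $m^0=\tanh h^0$. Along a subsequence, define $t$ by $\beta\ip{m^0}{Gm^0}\to2q(c+t)$. Since $\|G\|\to2$, we have $c+t\le\beta$, which is the stated bound on $s$.

For $h\in\mathbb R^N$ write $m=\tanh h$, $u=h+cm-b\mathbf1$ and $\mathsf F(h)=u-\beta Gm$. For small $\eps,\delta>0$ put
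\[
s(h)=\beta^2\|m\|^2+\eps^2,\qquad a(h)=\frac{\beta^2\ip mu}{\beta^2\|m\|^2+s(h)} .
\]
Let $\Omega$ be the set where $|s(h)-s|\le\delta$ and $|a(h)-c-t|\le\delta$. For a bounded Lipschitz function $\chi$, consider
\[
\mathcal I=\int_\Omega\ \prod_ie^{\chi(h_i)}\,n_{\eps^2}(\mathsf F_i(h))\,dh .
\]

\emph{Upper bound.} Regard the parameters as deterministic. The expectation of $\prod_in_{\eps^2}(\mathsf F_i(h))$ is the density at $u$ of $\mathcal N(0,s(h)I+\beta^2mm^T/N)$. This is at most
\[
(2\pi s(h))^{-N/2}\exp\Big(-\frac N2\min_a\Big[\frac{\|u-am\|^2}{s(h)}+\frac{a^2}{\beta^2}\Big]\Big),
\]
and the minimum is attained at $a(h)$. On $\Omega$, replacing $a(h)$ by $c+t$ changes the bracket by $O(\delta^2)$. By Markov's inequality and the Borel--Cantelli lemma,
\begin{equation}\label{eq:Iup}
\limsup_N\frac1N\log\mathcal I\le\log\int e^{\chi(h)}n_{s}(h-t\tanh h-b)\,dh-\frac{(c+t)^2}{2\beta^2}+o_\delta(1).
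\end{equation}
Almost surely this holds for all rational parameters and a countable dense set of $\chi$. That suffices, because the lower bound below tolerates errors in $b,c,s,t$ that are much smaller than $\eps$.

\emph{Lower bound.} Let $D_0=\operatorname{diag}(\sech^2h^0)$ and $D=(1-\kappa)D_0+\kappa/(2\beta)$. Plefka's condition gives $\beta^2\tr D^2\le1$ for large $N$. With $\mathsf S$ as in Lemma \ref{lem:det}, set $T=D^{-1}(\mathsf S^2+\eta^2)^{-1/2}$.

The matrix $\mathsf SDT$ is a contraction, and $T=\mathsf SDT-(\beta^2\tr D-\beta G)DT$. So $\|T\|\le C/\eta$. The Jacobian $I+(c-\beta G)D_0$ of $\mathsf F$ at $h^0$ differs from $\mathsf SD$ by $O(\kappa)+o(1)$ in norm.

Put $h=h^0+\eps Tg$ with $g$ standard Gaussian. With probability at least $1/2$ we have $\|g\|\le2$ and, by Taylor's formula,
\[
\eps^{-1}\|\mathsf F(h)\|\le\|g\|+C\kappa/\eta+C\eps/\eta^2+o(1).
\]
On this event $h\in\Omega$, if $\eps$ is small enough. Changing variables from $h$ to $g$ and applying Lemma \ref{lem:det},
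\[
\frac1N\log\mathcal I\ge\rho(\chi)+\frac1N\log\det T-o(1)\ge\rho(\chi)-\frac{c^2}{2\beta^2}-o(1).
\]
Here $o(1)$ vanishes as $N\to\infty$, then $\eps\to0$, then $\kappa\to0$, then $\eta\to0$.

Compare this with \eqref{eq:Iup} and let $\delta\to0$. Replace $\chi$ by $\chi-t\sech^2$ and use $\rho(\sech^2)=c/\beta^2$. We obtain $\rho(\chi)-\log\mathfrak n(e^\chi)\le-t^2/(2\beta^2)$. The supremum over $\chi$ is \eqref{eq:count}.
\end{proof}

\section{The response of a TAP state to a field}\label{ap:response}

\begin{proof}[Proof of Lemma \ref{lem:response}]
We use the notation of Lemma \ref{lem:count}. Put $m=\tanh h$, $D=\sech^2h$ and $y=h-tm$, so that $dy=(1-tD)\,dh$. Let $\mathcal K$ be the left side of \eqref{eq:count}.

\emph{Step 1: $t\le0$.} Here $\mathfrak n_0=n_s(y-b)\,dy$ is a probability measure in the variable $h$, and \eqref{eq:count} reads
\[
\KL(\rho\|\mathfrak n_0)\le\rho\big(-tD-\log(1-tD)\big)-\frac{t^2}{2\beta^2}.
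\]
For $t<0$ the integrand is less than $t^2D^2/2$, so the right side is negative by Plefka's condition. For $t=0$ we get $\rho=\mathcal N(b,s)$. From now on let $t>0$.

\emph{Step 2: $t<1$.} Let $k(u)=e^{-u}-1+u$. Then $\Lambda=1+\int n_s(y-b)k(tD)\,dh$, and \eqref{eq:count} forces $\Lambda-1\ge t^2/(2\beta^2)$. The integrals of $D^2,D^3,D^4$ are $\frac43,\frac{16}{15},\frac{32}{35}$. From $k(u)\le\frac{u^2}2-\frac{u^3}6+\frac{u^4}{24}$ we get
\begin{equation}\label{eq:kint}
\frac34\int k(tD)\,dh\le\frac{t^2}2\Big(1-\frac t5\Big)\qquad(0\le t\le1).
\end{equation}
Suppose $t\ge1$. Since $k(u)/u^2$ is decreasing, $n_s\le(2\pi s)^{-1/2}$ and $9\pi/8>7/2$, we have
\[
\Lambda-1\le\frac{t^2}2\cdot\frac45\Big(\frac72s\Big)^{-1/2}.
\]
With $s\ge\beta^2-\beta+1$, this requires $\frac{16}{25}\beta^4\ge\frac72(\beta^2-\beta+1)$. That fails on $[1,2]$: the ratio of the two sides is increasing, and at $\beta=2$ they equal $10.24$ and $10.5$.

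\emph{Step 3: $\mathcal K$ is small.} Now $y$ is increasing in $h$, and $k(tD)/(1-tD)$ is even and decreasing in $|y|$. So $\Lambda$ is largest at $b=0$. Use $|y|\ge(1-t)|h|$, then Chebyshev's association inequality under the weight $D^2\,dh$, and then \eqref{eq:kint}. This gives
\[
\Lambda-1\le\frac{t^2}2\Big(1-\frac t5\Big)\int n_s((1-t)h)\,D^2\,dh .
\]
We have $D^2=\E e^{-h^2\mathsf T/2}$, where $\mathsf T$ is a sum of four independent Brownian exit times from $(-1,1)$. Integrating in $h$ gives $(\E\mathsf T^{-1/2})^{-2}=9\pi/8$. The last integral equals $\E((1-t)^2+s\mathsf T)^{-1/2}$, whose integrand is concave in $\mathsf T^{-1/2}$. By Jensen's inequality, with $x=t/\beta$ and $Q=(1-t)^2+\frac72s$,
\begin{equation}\label{eq:Kb}
0\le\mathcal K\le\frac{x^2}2\Big(\frac{1-t/5}{\sqrt Q/\beta^2}-1\Big).
\end{equation}

Put $w=1-r=1/\beta$ and $\alpha=r(1+3r)/4$. Then $1-\alpha=w(1+\frac34r)\ge\frac{11}{16}$. From $s\ge\beta^2-\beta+t$,
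\[
Q/\beta^4\ge w^2\big(1+\tfrac32r+r^2\big)+w^4\big(\tfrac32t+t^2\big)\ge\big(1-\alpha+\tfrac6{11}w^3t\big)^2 .
\]
By the AM--GM inequality, $\frac t5+\frac6{11}w^3t=x(\frac1{5w}+\frac{6w^2}{11})\ge x/1.9$. So \eqref{eq:Kb} gives $x\le1.9\alpha$ and
\begin{equation}\label{eq:Kfinal}
\mathcal K\le\frac{16}{11}\cdot\frac{x^2}2\Big(\alpha-\frac x{1.9}\Big)\le\frac25\alpha^3=\frac{r^3(1+3r)^3}{160}.
\end{equation}
Since also $x\le1-r$, we have $x^2\le1.9\,\alpha(1-r)\le2r/3$.

\emph{Step 4: the mean of $m$ under $\mathfrak n$.} Let $I_j=\int n_s(y-b)D^j\,dh$. Write $\mathfrak n=\mathfrak n_0+n_s(y-b)k(tD)\,dh$. The second part gives $m$ a nonnegative integral, since $b\ge0$ and $m$ has the sign of $y$.

As a function of $b$, the integral $\mathfrak n_0(m)$ vanishes at zero and has derivative $I_1$. This derivative is nonincreasing for $b\ge0$, because $dm/dy=D/(1-tD)$ is even and decreasing in $|y|$. Hence $\mathfrak n(m)\ge bI_1$.

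Next, $1-I_2/I_1$ is the mean of $m^2$ under the weight $e^{-y^2/2s}\cosh(by/s)D\,dh$. The ratio of this weight to $e^{-h^2/2s}D\,dh$ increases with $|h|$. So $1-I_2/I_1\ge\E_0m^2$, where $\E_0$ is the mean under the latter weight. Integration by parts gives
\[
1-3\E_0m^2=\E_0[hm]/s,\qquad1-2\E_0[hm]=\E_0h^2/s\ge\E_0[hm]/s .
\]
Thus $\E_0m^2\ge2s/(3+6s)$. Since $s\ge r/(1-r)^2$,
\[
\frac{I_1}{I_2}\ge\frac{3+6s}{3+4s}\ge\frac{3+3r^2}{3-2r+3r^2}.
\]
Finally, $t^2I_2/2\ge\Lambda-1$ and $\Lambda\ge e^{x^2/2}$, so $\beta^2I_2/\Lambda\ge1-x^2/4\ge1-r/6$. The identity
\[
(3+3r^2)(1-r/6)-(3-2r+3r^2)(1+r/2)=r^2(1-2r)\ge0
\]
now yields $\beta^2\,\mathfrak n(m)/\Lambda\ge(1+r/2)\,b$.

\emph{Step 5: the mean of $m$ under $\rho$.} We claim that
\[
|R-\mathfrak n(m)/\Lambda|^2\le2\mathcal K\,\mathsf v\qquad\text{for some $\mathsf v$ with }(1+3r)^3\,\mathsf v\le35r .
\]
For $\frac1{20}\le r\le\frac12$, Pinsker's inequality gives $\mathsf v=1$. The required bound holds at both endpoints, and so throughout by convexity.

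Let $r\le\frac1{20}$. Step 3 gives $t\le r$ and $Q\le\beta^4$, and hence $s\le2r$. In the variable $y$, the measure $\mathfrak n$ is a Gaussian times a factor between $1$ and $1/(1-t)$. Moreover $m$ is $1/(1-t)$-Lipschitz in $y$. The Holley--Stroock lemma and Herbst's argument give the claim with $\mathsf v=s/(1-t)^3\le3r$.

By \eqref{eq:Kfinal}, $|R-\mathfrak n(m)/\Lambda|^2\le\frac7{16}r^4<(\frac23r^2)^2$. Together with Step 4, this gives $b<b_0(R)$.
\end{proof}

\section{The size of the perturbation}\label{ap:osc}

\begin{proof}[Proof of Lemma \ref{lem:osc}]
Let $\lambda\le2$. Then $b(R)-\lambda^2R=\frac{\lambda^2r}{2+r}(\frac{4r}3-R)_+$, so
\[
\mathsf O=\frac{8r^3}{9(2+r)(1-r)^2}.
\]
By Lemma \ref{lem:static}(2) and $\log\lambda\ge2r/(2-r)$, we have $\Delta\ge16r^3/(3(2-r)^3)$. It therefore suffices that
\[
6(2+r)(1-r)^2-(2-r)^3=4-6r-6r^2+7r^3
\]
be positive. This polynomial decreases on $[0,\frac12]$ to the value $\frac38$.

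Let $\lambda>2$. Then $b_0(R)=\frac{16}5(R+\frac16)$. By Lemma \ref{lem:static}(3),
\[
\mathsf O\le2(\lambda-2)\sqrt{\log2}+\frac{32}{225(\lambda^2-3.2)}+2S_\lambda+\eps_0 .
\]
By \eqref{eq:rem}, $\Delta\ge\lambda^2/2+S_\lambda-\lambda\sqrt{\log2}$. Since $4\sqrt{\log2}-\frac92\log2>0.211$, it suffices to show that
\begin{equation}\label{eq:last}
\frac{32}{225(\lambda^2-3.2)}+S_\lambda<0.211+\frac12\big(\lambda-3\sqrt{\log2}\big)^2 .
\end{equation}

Lemma \ref{lem:static}(3) shows that $S_\lambda\le S_2$. From $S(a)\le\sqrt{1-a^2}\,\log2$ we get $\mathcal S(s)\le e^{-s/2}\log2$. At $\lambda=2$, put $u=4(1-q_*)\in[0,1]$. By convexity of the exponential,
\[
S_2\le e^{u/2-2}\log2-\frac{u^2}{16}\le0.0939+0.061u-\frac{u^2}{16}<0.109 .
\]
On the intervals $[2,2.1]$, $[2.1,2.2]$ and $[2.2,\infty)$, the left side of \eqref{eq:last} is therefore at most $0.287$, $0.227$ and $0.196$ respectively. The right side is at least $0.290$, $0.255$ and $0.211$.
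\end{proof}

\end{document}
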